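# Hidden Markov models that tie with a Markov chain under composite likelihood

Claude

*Autonomous unpublished manuscript*

## Summary

In the analysis of the Old Faithful data by Varin & Vidoni (2003), a second-order Markov chain and a two-state hidden Markov model attain the same tripletwise likelihood. We ask how many hidden states such a tie requires, and what the tying model misses. Consider chains of large order $r$ on $q$ symbols, with uniform $r$-tuples and transition probabilities at least $\omega/q$, where $0<\omega<1$. For fixed $s\ge1$, the law of $(r+s)$-tuples can be reproduced exactly with $q^{r/(1+\omega^s)}$ hidden states, up to a polynomial factor. Almost all noisy shift registers with least transition probability $\omega/q$ need that many. For these registers and $q^{\alpha r}$ states, we find the limit of the least composite Kullback-Leibler divergence on $(r+1)$-tuples. We also find the limit of the least ordinary divergence rate, under a bound on the signal which holds throughout the range of ties. Asymptotically, the smallest tying models miss at least a fraction $\omega^s$ of the predictable information.

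*Some key words:* composite Kullback-Leibler information; divergence rate; hidden Markov model; partial realization; tripletwise likelihood.

## 1 Introduction

A composite likelihood (Lindsay 1988) sees a time series only through selected marginal laws. The criterion of Varin & Vidoni (2003) therefore judges a model by a composite version of the Kullback-Leibler divergence. Their application contains a curious event: a Markov chain and a hidden Markov model with fewer states fit the triplets equally well, although they are different processes. We study this event for chains of high order.

Matching string probabilities by a hidden Markov model is the subject of realization theory (Anderson 1999, Vidyasagar 2011). Huang, Ge, Kakade & Dahleh (2016) find string lengths that determine a generic model of given size. Closest to our question, Finesso, Grassi & Spreij (2010) seek the model of given size nearest to a process in divergence rate, and replace that rate by a divergence between blocks in their algorithm. Sharan, Kakade, Liang & Valiant (2018) treat the opposite approximation, of hidden Markov models by Markov chains. For a chain of order $r$, the elementary upper bound on the number of states is $q^r$, while counting parameters suggests $q^{r/2}$. We know of no earlier sharp exponent between these two, for either divergence.

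Our upper bounds use block processes with a random phase, a standard device (Shields 1996). The lower bounds borrow rectangle arguments for random functions (Chor & Goldreich 1988, Borodin, Razborov & Smolensky 1993), disjoint witnesses (Erdős & Tetali 1990) and random binning (Slepian & Wolf 1973). Lemma 6 is in the spirit of the non-extractable mutual information of Chernov et al. (2002).

Section 2 defines the problem, Section 3 gives the results and Section 4 returns to the geyser. The lemmas are proved in the Appendix.

## 2 Ties under composite likelihood

Observations take values in $\mathcal Y=\mathbb Z_q$, and logarithms are to base $q$. Let $\mathcal H(K)$ be the class of stationary hidden Markov models with at most $K$ states. Our lower bounds use only stationarity and the independence of $(X_i,Y_i)_{i\le t}$ and $(X_i,Y_i)_{i>t}$ given the hidden state $X_t$.

**Definition 1.** For stationary laws $g$ and $f$, put
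$$D_m(g,f)=\sum_{w\in\mathcal Y^m}g(w)\log\frac{g(w)}{f(w)},\qquad d(g,f)=\liminf_{n\to\infty}\frac{D_n(g,f)}{n}.$$
We say that $f$ *ties* with $g$ on $m$-tuples if $D_m(g,f)=0$.

With unit weights on the consecutive $m$-tuples of $n$ observations, the composite Kullback-Leibler information of Varin & Vidoni (2003) is $(n-m+1)D_m(g,f)$. The rate $d(g,f)$ is the excess logarithmic loss per observation when $f$ is used for forecasting.

**Definition 2.** The class $\mathcal G_r(\omega)$ consists of the stationary Markov chains of order $r$ whose $r$-tuples are uniform and whose transition probabilities are at least $\omega/q$. For such a chain, $K_s(g)$ is the least $K$ for which some $f\in\mathcal H(K)$ ties with $g$ on $(r+s)$-tuples.

In this class, $(r+1)$-tuples are the shortest informative ones, and they identify the chain.

**Example.** Given $F:\mathcal Y^{r-1}\to\mathcal Y$ and a law $\nu$ on $\mathcal Y$, the *noisy shift register* $g_F$ is
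$$Y_t=Y_{t-r}+F(Y_{t-r+1},\dots,Y_{t-1})+\xi_t, \tag{1}$$
where the $\xi_t$ are independent with law $\nu$, and the initial $r$-tuple is uniform. We call the argument of $F$ the *context* at time $t$, and $\xi_t$ the *residual*. The recursion preserves the uniform law, so $g_F\in\mathcal G_r(\omega)$ with $\omega=q\min\nu$. The predictable information per observation is
$$\iota=\sum_z\nu(z)\log\{q\nu(z)\}.$$
This is the divergence rate from independent uniform observations. By convexity, $\iota\le1-\omega$. ◇

## 3 The number of states and the information lost

**Assumptions.**

A. The numbers $q\ge2$, $s\ge1$ and $\omega\in(0,1)$ are fixed, and $r\to\infty$.

B. The true law is $g_F$, with $\nu$ fixed and $q\min\nu=\omega$.

"Almost all $F$" refers to a set containing a proportion $1-o(1)$ of all functions $F$. Error terms are uniform over that set.

**Theorem 1.** *Under A there is a constant $C$ such that, for large $r$ and every $g\in\mathcal G_r(\omega)$,*
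$$K_s(g)\le C\,r\,q^{r/(1+\omega^s)},$$
*and the hidden chain can be taken irreducible. Under A-B, for almost all $F$ and a possibly larger constant $C$,*
$$K_s(g_F)\ge r^{-C}q^{r/(1+\omega^s)}.$$

*Proof.* Write the kernel of $g$ as $\omega/q+(1-\omega)P'$. Then $P'$ also preserves the uniform law. Apply Lemma 1 with the switches of Lemma 2. Formula (2) becomes $g(w)$, which proves the upper bound. The switches of a cell all vanish with positive probability, so every transition between cells is possible and the hidden chain is irreducible.

Now suppose that a model with $K\le q^r$ states ties with $g_F$. Apply Lemma 4 with $\kappa=\max(r/2,\log K)$. Some residual vector $z^*$ has probability $\omega^sq^{-s}$. Summing (3) over $z\ne z^*$ gives
$$1-\omega^sq^{-s}\le 1-(r/\kappa-1)q^{-s}+O(r^{-1}\log r).$$
Hence $\kappa\ge r/(1+\omega^s)-O(\log r)$. This exceeds $r/2$, so $\kappa=\log K$. □

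For $0<\alpha<1$, put
$$\phi=\max(0,\,2-1/\alpha).$$
Roughly, $\phi$ is the proportion of times at which a model with $q^{\alpha r}$ states can apply rule (1).

**Theorem 2.** *Under A-B, for fixed $\alpha\in(0,1)$ and almost all $F$,*
$$\inf_{f\in\mathcal H(q^{\alpha r})}D_{r+1}(g_F,f)=\min_\lambda\sum_z\nu(z)\log\frac{\nu(z)}{(1-\phi)/q+\phi\lambda(z)}+o(1),$$
*where $\lambda$ ranges over the laws on $\mathcal Y$.*

*Proof.* Apply Lemma 4 with $s=1$ and $\kappa=\max(\alpha,1/2)r$. The log-sum inequality for the partition into the sets $\mathcal L\cap\{\chi=z\}$ and $\mathcal L^c$ gives the lower bound, since $\phi<1$ and $g_F(\mathcal L^c)\to0$.

For $\alpha\le1/2$, independent uniform observations attain the bound. For $\alpha>1/2$, use Lemma 1 with $\kappa=\lfloor\alpha r-\log r\rfloor$, all permitted switches on, and $P'$ the kernel (1) with noise law $\lambda$. The proportion of switches that are on tends to $\phi$. □

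The limit vanishes exactly when $\alpha\ge1/(1+\omega)$. The ordinary divergence behaves differently.

**Theorem 3.** *Under A-B, for fixed $\alpha\in(0,1)$ and almost all $F$,*
$$\min\{(1-\phi)\iota,\ 1-\alpha\}-o(1)\le\inf_{f\in\mathcal H(q^{\alpha r})}d(g_F,f)\le(1-\phi)\iota+o(1).$$
*In particular, if $\iota\le\max(\alpha,1-\alpha)$, the infimum tends to $\iota\min\{1,(1-\alpha)/\alpha\}$.*

*Proof.* For the upper bound, take the models of the previous proof with $\lambda=\nu$. Each time at which the switch is off costs $\iota$, and the unknown phase costs at most $\log\kappa$ in total.

For the lower bound, fix a positive $c$ below the stated minimum. Choose $\theta>0$ so small that $\alpha/(1-c)<1-\theta$ and that Lemma 7 applies with $\alpha+\theta$ in place of $\alpha$. Put $\ell=\lfloor\theta r\rfloor$.

We may assume $D_n(g_F,f)<\infty$. Give the observations and hidden states the joint law $g_F(y)f(x\mid y)$. Its divergence from $f(x,y)$ is $D_n(g_F,f)$. Put $X_t'=(X_{t+\ell},Y_{t+1},\dots,Y_{t+\ell})$. Under $f$, this variable depends on the past only through $X_t$. The chain rule therefore gives
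$$D_n(g_F,f)\ge\sum_t I(X_t';\,Y_{t-r+1},\dots,Y_t\mid X_t),$$
where $I$ is conditional mutual information and $t$ runs over the multiples of $\ell$ in $[r,n-2r]$.

Let $\Phi_t(\cdot)\in[0,r]$ be the potential of Lemma 7 with the origin moved to $t$. That lemma bounds the $t$-th term below by
$$E\Phi_t(X_t')-E\Phi_t(X_t)-o(r).$$
With probability $1-o(1)$, the maximizer defining $\Phi_{t+\ell}(X_{t+\ell})$ is at most $\alpha r/(1-c)+o(r)\le r-\ell$, by the argument for (7). Adding $\ell$ to this maximizer and using (S1) gives
$$E\Phi_t(X_t')\ge E\Phi_{t+\ell}(X_{t+\ell})+c\ell-o(r).$$
The potentials telescope, so $d(g_F,f)\ge c-o(1)$. □

The condition on $\iota$ holds for all $\alpha$ when $\iota\le1/2$. It also holds throughout the range of ties, because $\iota\le1-\omega\le1/(1+\omega)$. Letting $\alpha$ decrease to $1/(1+\omega^s)$ gives the following consequence.

**Corollary.** *Under A-B, for almost all $F$, every model with $K_s(g_F)$ states has $d(g_F,f)\ge\omega^s\iota-o(1)$. This includes the smallest models that tie on $(r+s)$-tuples.*

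**Example (continued).** Let $q=2$ and $\nu(1)=1/4$, so that $\omega=1/2$ and $\iota\approx0.189$ bits. Ties on tuples of length $r+1$, $r+2$ and $r+3$ require about $2^{2r/3}$, $2^{4r/5}$ and $2^{8r/9}$ states. With the first of these sizes the composite divergence is exactly zero for a suitable model. Yet every model of that size asymptotically misses at least half of the predictable information. ◇

## 4 The Old Faithful geyser data

The geyser series has non-uniform pairs and a forbidden transition, so it lies outside Assumptions A-B. Its tie can be described directly.

Use the parameters of Varin & Vidoni (2003, §4), namely $(b,c)$ for the second-order chain and $(a,\rho)$ for the two-state hidden Markov model. In both models the triplet law is determined by the probabilities of $010$ and $101$. Equating these gives
$$b=(1-\rho)a,\qquad c=\frac{b(1-b)}{1+a-2b},$$
with inverse $a=2b-1+b(1-b)/c$ and $\rho=1-b/a$. The reported estimate $(a,\rho)=(0.8948,0.2585)$ maps to the reported $(b,c)=(0.6634,0.3932)$, up to rounding.

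Thus, contrary to a remark in that section, the two tripletwise likelihoods are smooth reparametrizations of each other near the estimates. The theoretical penalty $\operatorname{tr}(JH^{-1})$ at the pseudo-true value is invariant under reparametrization. The gap between the reported criteria, $452.65$ and $452.32$, therefore reflects only how the penalty was estimated.

## 5 Conclusions

For almost all noisy shift registers, the composite divergence on tuples of length $r+s$ reaches zero with exponentially fewer hidden states than accurate forecasting needs. Each additional observation in the tuple multiplies the fraction $\omega^s$ in the Corollary by $\omega$.

The results concern population divergences and numbers of states, and say nothing about the penalty or sampling error. Our constructions have periodic hidden chains. We have not determined the least divergence rate when $\iota>\max(\alpha,1-\alpha)$, where Theorem 3 leaves a gap. Nor have we treated chains with non-uniform $r$-tuples.

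## A Appendix

Throughout, $m=r+s$. Constants may depend on the fixed quantities, but not on $r$, $F$ or the hidden Markov model.

### A.1 The construction

Let $\kappa$ be an integer with $r/2\le\kappa<r$, and divide time into *cells* of length $\kappa$. A *switching scheme* is a sequence $z_t\in\{0,1\}$, independent and identically distributed across cells, which vanishes at the first $r-\kappa$ positions of each cell.

**Lemma 1.** *Let the kernel $P'$ of order $r$ preserve the uniform law on $r$-tuples. Put $P^{(0)}=1/q$ and $P^{(1)}=P'$. For every switching scheme there is $f\in\mathcal H(\kappa q^\kappa)$ with*
$$f(w)=q^{-r}E\prod_{i=1}^sP^{(z_i)}(w_{r+i}\mid w_i,\dots,w_{r+i-1}),\qquad w\in\mathcal Y^m, \tag{2}$$
*where $z_1,\dots,z_s$ are consecutive switches starting at a uniform position in a cell.*

*Proof.* Start from a uniform $r$-tuple and draw $Y_t$ from $P^{(z_t)}$. Given the switches, every $r$-tuple is uniform. When $z_t=1$, the preceding $r$ symbols lie in the current and previous cells. Hence the contents of successive cells form a stationary Markov chain on $\mathcal Y^\kappa$. Take as hidden state the whole content of the current cell together with the position in it, and choose the initial position uniformly. □

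**Lemma 2.** *There is $C_1=C_1(s,\omega)$ such that, for large $r$ and $\kappa=\lceil(r+C_1)/(1+\omega^s)\rceil$, some switching scheme makes $z_1,\dots,z_s$ in (2) independent with $\operatorname{pr}(z_i=0)=\omega$. All switches of a cell vanish with positive probability.*

*Proof.* A *burst* is a binary word that begins and ends with 1 and has no run of $s$ zeros. For a burst $e$ and a nonzero $z\in\{0,1\}^s$, let $n_e(z)$ count the occurrences of $z$ in $0^{s-1}e0^{s-1}$. Then $\sum_zn_e(z)=|e|+s-1$.

Let $\pi$ be the required law of $(z_1,\dots,z_s)$. In an independent sequence with this law, each nonzero window of length $s$ meets exactly one maximal burst. So, on nonzero words, $\pi$ is a convergent nonnegative combination of the vectors $n_e$. The mean of a random vector in finite dimension lies in the convex hull of its values. Hence there is also a finite nonnegative combination $\pi=\sum c_en_e$, depending only on $s$ and $\omega$. Summing over $z$ gives $\sum c_e(|e|+s-1)=1-\omega^s$.

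With probability $1/\kappa$, leave a cell empty. Otherwise, after its first $r-\kappa$ zeros, write $N_e$ copies of $e0^{s-1}$ for each $e$, and fill up with zeros. Here $N_e$ is an unbiased random rounding of $c_e\kappa^2/(\kappa-1)$ to a neighbouring integer. The copies occupy at most $\kappa(1-\omega^s)+C_1\le2\kappa-r$ positions, so they fit. No window of length $s$ meets two copies of bursts. Each nonzero $z$ therefore occurs on average $\kappa\pi(z)$ times per cell. □

### A.2 The lower bound for tuples

For $w\in\mathcal Y^m$, let $\chi(w)\in\mathcal Y^s$ be its vector of residuals in (1). Thus $g_F(w)=q^{-r}\prod_i\nu\{\chi_i(w)\}$. Put $N=r^6$.

**Lemma 3.** *For almost all $F$ the following holds. Let $\mu$ and $\mu'$ be measures on $\mathcal Y^j$ and $\mathcal Y^{m-j}$, where $0<j<m$, each with total mass at most 1 and point masses at most $1/N$. Then, for every $z\in\mathcal Y^s$,*
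$$\Big|\sum_{u,v}\mu(u)\mu'(v)\big[1\{\chi(uv)=z\}-q^{-s}\big]\Big|\le r^{-2}.$$

*Proof.* By convexity it suffices to take $\mu=1_A/N$ and $\mu'=1_B/N$ with $|A|,|B|\le N$. There are $\exp\{O(r^7)\}$ choices of $(j,z,A,B)$.

Let $F$ be uniformly random. A word with $s$ distinct contexts has uniform $\chi$. At most $s^2q^{s+1}$ words have a repeated context, so the sum has mean $O(N^{-2})$.

Each context occurs in at most $sq^{s+1}$ words, and each word has $s$ contexts. The squared influences of the entries of $F$ on the sum thus total at most $s^2q^{s+1}N^{-2}$. By the bounded differences inequality (McDiarmid 1989), a deviation of $r^{-2}/2$ has probability at most $2\exp(-c_1r^8)$ for some $c_1>0$. A union bound finishes the proof. □

**Lemma 4.** *Let $F$ satisfy Lemma 3, let $r/2\le\kappa\le r$ be real, and put $\phi=2-r/\kappa$. For every $f\in\mathcal H(q^\kappa)$ there are a set $\mathcal L\subseteq\mathcal Y^m$ with $g_F(\mathcal L)=1-O(1/r)$ and a law $\lambda$ on $\mathcal Y^s$ such that, for all $z$,*
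$$f(\mathcal L\cap\{\chi=z\})\le(1-\phi)q^{-s}+\phi\lambda(z)+O(r^{-1}\log r). \tag{3}$$

*Proof.* Call a word $w'$ *light* if $f(w')\le Nq^{-|w'|}$. Let $\mathcal L$ consist of the $m$-tuples all of whose subwords are light. At most $q^\ell/N$ words of length $\ell\le m$ are not light, and each has $g_F$-probability at most $q^{s-\ell}$. Hence $g_F(\mathcal L^c)\le m^2q^s/N$.

From now on, probabilities refer to the stationary model $f$. For $i\le t\le j$, put
$$a_t(i)=f(Y_{i+1},\dots,Y_t\mid X_t),\qquad b_t(j)=f(Y_{t+1},\dots,Y_j\mid X_t),$$
evaluated at the realized values, with value 1 for empty words. *Window $i$* is $(Y_{i+1},\dots,Y_{i+m})$. Let $\tau_i$ be the first $t\in(i,i+m)$ with $a_t(i)<1/N$, and let $\tau_i=i+m$ if there is none. Since $a_t(i)$ is nondecreasing in $i$, so is $\tau_i$. Call window $i$ *open* if $b_{\tau_i}(i+m)<1/N$, and *closed* otherwise.

*Open windows have nearly uniform residuals.* Fix $t<i+m$ and condition on $X_t=x$. The event $\tau_i=t$ depends only on the process up to time $t$. So, on the event that the window is open and $\tau_i=t$, its two parts have a product measure of the kind in Lemma 3. Averaging over $x$ and summing over $t$ gives
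$$\operatorname{pr}(\text{open},\ \chi=z)=q^{-s}\operatorname{pr}(\text{open})+O(1/r). \tag{4}$$

*Closed windows in $\mathcal L$ are not too frequent.* Put $\kappa'=\kappa+4\log N$. Say that an *accident* occurs at $(i,t,j)$ if $j-i\ge\kappa'$, the word $(Y_{i+1},\dots,Y_j)$ is light, and $a_t(i)b_t(j)\ge N^{-2}$. The last product is the conditional probability of this word given $X_t$. At most $q^\kappa N^2$ words can reach that value, so an accident has probability at most $q^\kappa N^3q^{-\kappa'}=1/N$.

Call window $i$ *marked* if it is closed, lies in $\mathcal L$, and there is no accident with all three indices in $[i,i+m]$. A window is closed and in $\mathcal L$ but unmarked with probability $O(r^3/N)$.

For marked $i$, the absence of accidents at $(i,\tau_i-1,\tau_i-1)$ and at $(\tau_i,\tau_i,i+m)$ gives
$$\tau_i-\kappa'-1<i<\tau_i+\kappa'-m. \tag{5}$$
Marked windows with the same $\tau$ thus form a group within at most $2\kappa'-m+2$ consecutive integers.

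Next let $i<i'$, with $i$ marked and $\tau_i<\tau_{i'}$. We claim that $i'-i>m-\kappa'$. Otherwise (5) gives $i'<\tau_i<\tau_{i'}$, so $a_{\tau_i}(i')\ge1/N$. Also $b_{\tau_i}(i+m)\ge1/N$ and $i+m-i'\ge\kappa'$. This is an accident at $(i',\tau_i,i+m)$, a contradiction.

Successive groups are therefore separated by at least $m-\kappa'-1$ unmarked windows. By stationarity,
$$\phi':=\operatorname{pr}(\text{marked})\le\frac{2\kappa'-m+2}{\kappa'+1}=\phi+O(r^{-1}\log r).$$
When $\kappa'>m-1$ this bound is trivially true. By (4), the left side of (3) is at most
$$(1-\phi')q^{-s}+\operatorname{pr}(\text{marked},\ \chi=z)+O(1/r).$$
If $\phi'\le\phi$, the numbers $(\phi-\phi')q^{-s}+\operatorname{pr}(\text{marked},\chi=z)$ sum to $\phi$ and can be written as $\phi\lambda(z)$. If $\phi'>\phi$, let $\lambda$ be the law of $\chi$ given that the window is marked. □

### A.3 The lower bound for the rate

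Now $Y$ has law $g_F$. For $0\le\sigma,j\le r$, write
$$U_\sigma=(Y_{1-\sigma},\dots,Y_0),\qquad V_j=(Y_1,\dots,Y_j),\qquad U=U_r.$$
The context at time $t\in[1,r]$ is $W_t=(U_{r-t},V_{t-1})$. The residuals at times in $(i,j]$ are functions of $(U_{r-i},V_j)$.

Put $\delta=\lceil r^{2/3}\rceil$. A word is *aperiodic* if its subwords of length $\delta$ are distinct. It is *typical on $(i,j]$* if its residuals satisfy
$$\sum_{i<t\le j}\log\{q\nu(\xi_t)\}\ge\iota(j-i)-\delta.$$
With probability $1-o(1)$, $U$ is aperiodic and $(U,V_r)$ is typical on every interval. This follows from a union bound and Hoeffding's inequality.

**Lemma 5.** *For almost all $F$ the following holds. Let $0\le i<j\le r-\delta$, and let $B\subseteq\mathcal Y^j$ satisfy $1\le|B|\le q^{\iota(j-i)-2\delta}$. Then there is a set $R$ of at most $r^2|B|$ contexts with this property. For every aperiodic $u\in\mathcal Y^{r-i}$, the words $v\in B$ such that $uv$ is typical on $(i,j]$, and has no context in $R$ at those times, have fewer than $r$ distinct prefixes of length $i$.*

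*Proof.* Let $F$ be uniformly random. A *witness* consists of an aperiodic $u$ and $r$ words $v\in B$ with distinct prefixes of length $i$. It is *realized* if all the words $uv$ are typical on $(i,j]$.

Its $r(j-i)$ contexts are distinct. At equal times this follows from the prefixes. At different times it follows from aperiodicity, since the first $\delta$ symbols of each context lie in $u$. The residuals are therefore independent and uniform. By Markov's inequality, the witness is realized with probability at most $q^{-r\{\iota(j-i)-\delta\}}$.

These probabilities sum to at most $q^{r-r\delta}$ over all witnesses. Witnesses with disjoint sets of contexts are independent. So $|B|$ disjoint witnesses are realized with probability at most $q^{(r-r\delta)|B|}$. There are at most $q^{rn}$ sets $B$ of size $n$. Summing over $i$, $j$ and $n$ shows that, for almost all $F$, no $B$ has $|B|$ disjoint realized witnesses. Let $R$ contain the contexts of a maximal disjoint family of realized witnesses. □

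Fix such an $F$. For finite-valued random variables, define the random quantities
$$S(A\mid B)=-\log\operatorname{pr}(A\mid B),\qquad M(A;B\mid C)=S(A\mid C)-S(A\mid B,C),$$
evaluated at the realized values. The chain rule holds exactly, $S\ge0$, and $M$ is symmetric in $A$ and $B$, with mean $I(A;B\mid C)$. Each statement below fails with probability at most $q^{-\delta}$.

- **(S1)** $S(A\mid B,C)\le S(A\mid C)+\delta$.
- **(S2)** If $A$ falls in a set determined by $B$ with at most $n$ elements, then $S(A\mid B)\le\log n+\delta$.
- **(S3)** If $h$ is an independent, uniformly random map into $\mathcal Y^n$, then $S\{A\mid B,h,h(A)\}\le\max\{0,S(A\mid B)-n\}+\delta+1$.

Statement (S2) follows by counting. The other two follow from Markov's inequality. For (S1), $q^{-M(A;B\mid C)}$ has mean at most 1. For (S3), given $A$ and $B$, the variable $q^{S\{A\mid B,h,h(A)\}}$ has mean at most $1+q^{S(A\mid B)-n}$.

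We use only polynomially many instances of these statements, ranging over all values of the indices involved. They hold simultaneously with probability $1-o(1)$, so indices may be chosen after seeing the outcome. We work on this event, together with aperiodicity and typicality.

**Lemma 6.** *Let $\gamma=\gamma_0r$, with $\gamma_0\in(0,1/2)$ fixed. Let $Z$ range over polynomially many finite-valued variables, jointly distributed with $Y$ in any way. With probability $1-o(1)$, for all such $Z$ and all $0\le k\le j\le r$, the condition $S(U_{r-j}\mid Z,V_j)\ge\gamma$ implies*
$$S(V_j\mid Z,U_{r-k})\le n+2\gamma,\qquad n=\max_{0\le i\le j}\big[S(V_j\mid Z,V_i)-\iota\{j-\max(i,k)\}\big].$$

*Proof.* The condition and (S2) give $j\le r-\delta$. Let $h$ be a random map into $\mathcal Y^{\lceil n+\gamma\rceil}$, selected from independent maps prepared for each $j$ and each output length up to $2r$. Put $Z^*=(Z,h,h(V_j))$, the map being treated as fixed in advance for each such length. Write $\bar\imath=\max(i,k)$ and
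$$p_i=S(V_j\mid Z^*,V_i),\qquad T_i=S(V_j\mid Z^*,V_i,U_{r-\bar\imath}).$$
By (S3),
$$p_i\le\max\{0,\iota(j-\bar\imath)-\gamma\}+2\delta.$$
We show by downward induction on $i$ that $T_i\le4\delta\{1+(j-\bar\imath)/\lfloor\gamma/2\rfloor\}$, which is $O(\delta)$.

If $\iota(j-\bar\imath)\le\gamma$, then $T_i\le3\delta$ by (S1). Otherwise put $i'=\bar\imath+\lfloor\gamma/2\rfloor$. Let $B$ be the set of words whose conditional probability given $(Z^*,V_i)$ is at least $q^{-\lceil p_i\rceil}$. It contains $V_j$, and
$$|B|\le q^{\lceil p_i\rceil}\le q^{\iota(j-i')-2\delta}.$$
Let $R$ be the set given by Lemma 5 for $(i',j,B)$. For $i'<t\le j$, the chain rule and the induction hypothesis give
$$S(U_{r-t},V_t\mid Z^*,V_i)=p_i+S(U_{r-t}\mid Z,V_j)-T_t\ge p_i+\gamma-O(\delta).$$
Dropping the symbol $Y_t$ costs $O(\delta)$, by (S2). Hence $S(W_t\mid Z^*,V_i)>\log(r^2q^{\lceil p_i\rceil})+\delta$, and (S2) shows that $W_t\notin R$.

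By Lemma 5, $V_{i'}$ now lies in a set of fewer than $r$ words determined by $(Z^*,V_i,U_{r-i'})$ and the integer $\lceil p_i\rceil$. Thus $S(V_{i'}\mid Z^*,V_i,U_{r-i'})\le2\delta$. The chain rule and (S1) give $T_i\le T_{i'}+4\delta$, which completes the induction.

Finally, (S2) applied to $h(V_j)$ gives $S(V_j\mid Z,U_{r-k})\le\lceil n+\gamma\rceil+\delta+T_0\le n+2\gamma$. □

**Lemma 7.** *Fix $\alpha\in(0,1)$ and $0<c<\min\{\iota,\ \iota(1-\alpha)/\alpha,\ 1-\alpha\}$. Define the potential*
$$\Phi(Z)=\max_{0\le e\le r}\{ce-S(V_e\mid Z)\}.$$
*If $X$ and $X'$ each take at most $q^{\alpha r}$ values, then, uniformly in their joint law with $Y$,*
$$I(U;X'\mid X)\ge E\Phi(X')-E\Phi(X)-o(r).$$

*Proof.* Fix a small $\eta>0$. Write $x\preceq y$ for $x\le y+O(\eta r)$, with a constant independent of $\eta$. We use Lemma 6 with $\gamma=\eta^2r/2$. It suffices to prove that, with probability $1-o(1)$,
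$$\Delta:=M(U;X'\mid X)\succeq\Phi(X')-\Phi(X).$$
Indeed, the potentials lie in $[0,r]$, the negative part of $\Delta$ has bounded mean, and $\eta$ is arbitrary.

*Step 1: the maximizer for $X'$.* Put $\kappa=\alpha r$, $L=r-\kappa$, $b(i)=S(V_i\mid X)$ and $b'(i)=S(V_i\mid X')$. Words of length at most $r$ are uniform, so (S2) gives
$$S(U_\sigma,V_i\mid X)\ge\sigma+i-\kappa-\delta\qquad(\sigma+i\le r), \tag{6}$$
and the same holds for $X'$.

Let $e$ attain $\Phi(X')$, and put $\beta=b'(e)$. Then $e-\kappa-\delta\le\beta\le ce$. Hence
$$e\le\frac{\kappa+\delta}{1-c},\qquad \beta\le L-\eta r, \tag{7}$$
where the second inequality holds for small $\eta$ because $c<1-\alpha$. Maximality also gives $\beta-b'(i)\le c(e-i)$ for $i\le e$. Moreover,
$$ce\preceq\iota L+(1-\iota)\beta. \tag{8}$$
For $e\le\kappa$, this follows from $c\kappa\le\iota L$. For larger $e$, replace $\beta$ by $e-\kappa$. The resulting linear inequality holds at $e=\kappa$, and also at $e=\kappa/(1-c)$, where it reduces to $ce\le L$.

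We must prove that $\Delta\succeq ce-\beta-\Phi(X)$. Put $\Theta=S(V_e\mid X,X')$. Expanding $M(U;X',V_e\mid X)$ in two ways and using (S1) gives
$$\Delta\succeq M(U;V_e\mid X)-\Theta,\qquad\Theta\preceq\beta. \tag{9}$$

*Step 2: the dependence left by $X$.* Choose $\sigma\in[0,r]$ to maximize $\eta\sigma-S(U_\sigma\mid X,V_e)$. Then $S(U_\sigma\mid X,V_e)\le\eta r$, and
$$S(U_{\sigma'}\mid X,U_\sigma,V_e)\ge\eta(\sigma'-\sigma)\qquad(\sigma'\ge\sigma).$$
Put $j=\min(e,r-\sigma)$. By the last display and (S1), Lemma 6 applies to $Z=(X,U_\sigma)$, with $k=0$ and endpoint $j-\lceil\eta r\rceil$. It yields an index $i\le j$ such that
$$M(U;V_e\mid X,U_\sigma)\succeq S(V_i\mid X,U_\sigma)+\iota(j-i).$$
If that endpoint is negative, the same inequality holds with $i=0$. Add $M(U_\sigma;V_e\mid X)\succeq S(U_\sigma\mid X)$ to obtain
$$M(U;V_e\mid X)\succeq w+\iota(j-i),\qquad w:=S(U_\sigma,V_i\mid X)\ge b(i). \tag{10}$$
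By the definition of $\Phi$, and since $c\le\iota$,
$$b(i)+\iota(e-i)\ge ce-\Phi(X). \tag{11}$$
If $j=e$, then (9)–(11) finish the proof. Assume from now on that $j=r-\sigma<e$.

*Step 3: a second bound for $\Theta$.* By the chain rule and (S1),
$$\Theta\preceq S(U_\sigma,V_i\mid X,X')+S(V_e\mid X',V_i,U_\sigma).$$
The first term is $\preceq w$. It is also $\preceq b'(i)+S(U_\sigma\mid X,V_i)=b'(i)+w-b(i)$.

For the second term, apply Lemma 6 to $Z=(X',V_i)$, with $k=j$ and endpoint $e$. Its condition holds because (6) and (7) give $S(U_{r-e}\mid X',V_e)\ge L-\beta-\delta\ge\gamma$. In the maximum defining $n$, indices at least $j$ contribute at most 0, by the maximality of $e$. Therefore
$$S(V_e\mid X',V_i,U_\sigma)\preceq\max\{0,\ \beta-b'(i)-\iota(e-j)\}.$$

If the maximum is positive, then $\Theta\preceq w-b(i)+\beta-\iota(e-j)$. By (9) and (10), $\Delta\succeq b(i)+\iota(e-i)-\beta$, and (11) finish the proof.

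If the maximum is zero, then $\Theta\preceq\min(w,\beta)\le(1-\iota)w+\iota\beta$. By (6), $w+j-i\succeq L$. Hence (9), (10) and (8) give
$$\Delta\succeq\iota(w+j-i)-\iota\beta\succeq\iota L-\iota\beta\succeq ce-\beta.$$
This suffices, since $\Phi(X)\ge0$. □
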